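# KNN Radii Remove the Additive Error from Private Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for differentially private $k$-Median and $k$-Means with $k\ge2$ include an additive error that scales with the diameter of the domain. They therefore say least when the clusters are tight. We determine how large the optimal clusters must be for this error to disappear. In a metric space with $N$ points, the threshold for $\varepsilon$-differential privacy is $\Theta(z)$, where $z\approx\log(N)/\varepsilon$. It does not depend on $k$, the number of data points, or the diameter. If every optimal cluster has at least $cz$ points, the best ratio is $1+\Theta(1/\sqrt c)$ for $k$-Means and $1+\tilde\Theta(1/c)$ for $k$-Median. A constant ratio is achievable in polynomial time. In $\mathbb R^D$ under approximate privacy, clusters of size $\tilde O(\sqrt D/\varepsilon)$ suffice. The algorithms treat privacy noise as $z$ outliers and measure every location by the distance to its $K$-th nearest neighbor.

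## 1 Introduction

Clustering is often applied to personal data, and its differentially private (DP) version has been studied since Gupta et al. [8]. Let $q=1$ for $k$-Median and $q=2$ for $k$-Means. The standard guarantee has the form
$$\text{cost}\le\alpha\cdot\mathrm{OPT}+E\cdot\Delta^q,$$
where $\Delta$ is the diameter of the domain and $E$ is at least of order $k/\varepsilon$. Some additive term is unavoidable in the worst case [8; 16, Theorem D.17]. It is also a serious limitation. For clusters of radius $\xi\Delta$, it dominates the bound until the average cluster has about $\xi^{-q}/\varepsilon$ points.

Work beyond the worst case falls into two groups. (1) *Separation-based methods* [3, 21] bring $\alpha$ close to $1$ on well-separated instances, but their cost bounds keep the additive term. (2) *Scale-adaptive methods* [9, 12] have error proportional to the spread of the data, but they handle only $k=1$. To our knowledge, the following question has remained open for every $k\ge2$.

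> How many points per optimal cluster does a private algorithm need for a purely multiplicative guarantee, and what ratio can it then achieve?

Our answer starts from robust clustering. Jiang and Zhou [13] showed that the distance to the $K$-th nearest neighbor, the *KNN radius*, is a provably good outlier score. Their $K$ lies above the number $z$ of outliers and below the size of the optimal clusters. The first condition stops outliers from faking a dense ball. The second lets the optimal cost pay for the radii. A private algorithm faces a similar obstacle, since it cannot reliably locate a group of fewer than about $\log(N)/\varepsilon$ points. We let this number play the role of $z$.

### 1.1 Our Contributions

**Theoretical Results.** Fix a metric space with $N$ points and let $z\approx\log(N)/\varepsilon$. Our algorithms are private on every input. The assumption on cluster sizes is used only to bound the cost.

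**Theorem 1.1 (Informal).** *If every optimal cluster has at least $cz$ points for a large enough constant $c$, then a polynomial-time $\varepsilon$-DP algorithm achieves a constant ratio with no additive error.*

The main result brings the ratio close to $1$. One exponential mechanism over all solutions would pay for $k$ centers at the scale of the widest cluster. We instead reveal the solution one distance scale at a time.

**Theorem 1.2 (Informal).** *Under the same assumption, an $\varepsilon$-DP algorithm achieves ratio $1+O(1/\sqrt c)$ for $k$-Means and $1+O(\log c/c)$ for $k$-Median, with no additive error.*

**Theorem 1.3 (Informal).** *For every $k$, the ratio must be $1+\Omega(1/\sqrt c)$ for $k$-Means and $1+\Omega(1/c)$ for $k$-Median. No finite ratio is possible when $c$ is a small constant.*

The upper bounds follow from an inequality that holds on every dataset, in which the term $k\Delta^q$ is replaced by the sum of the $q$-th powers of the KNN radii of the optimal centers. It implies the worst-case bound of [6]. Appendix C extends the multiplicative guarantees to Euclidean space.

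**Table 1.** Comparison with earlier guarantees. Here $m$ is the size of the smallest optimal cluster, $n$ is the number of data points, and $\alpha$ is a non-private approximation ratio. Rows marked † are not polynomial-time. The entry marked ∗ ignores a resolution term.

| Source | Space | Ratio | Additive error | Assumption |
|---|---|---|---|---|
| [6] | finite | $O(1)$ | $O(k\Delta^q\log(Nn)/\varepsilon)$ | none |
| [7] | $\mathbb R^D$ | $(1+\gamma)\alpha$ | $\tilde O_\gamma((k\sqrt D+k^{O_\gamma(1)})\Delta^q/\varepsilon)$ | none |
| [9] | $\mathbb R^D$ | $1+\gamma$ | $0^*$ | $k=q=1$, $m\ge\tilde O(\sqrt D/(\gamma\varepsilon))$ |
| Theorem 4.1 | finite | $O(\alpha)$ | $0$ | $m\ge O(z)$ |
| Theorem 4.4† | finite | $1+\tilde O(c^{-1/q})$ | $0$ | $m\ge cz$ |
| Theorem C.1(a)† | $\mathbb R^D$ | $1+\gamma$ | $0$ | $m\ge\tilde O_\gamma(\sqrt D/\varepsilon)$ |
| Theorem C.1(b) | $\mathbb R^D$ | $O(\alpha)$ | $0$ | $m\ge\tilde O(\sqrt D/\varepsilon)$ |

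## 2 Related Work

### 2.1 (Private) Clustering

Several private algorithms select dense balls greedily [5, 6, 14]. Our first stage takes its privacy argument from Ghazi et al. [6], who showed that subsampling turns one-sided privacy into ordinary privacy. Nissim, Stemmer and Vadhan [19] privately locate one small dense ball. Repeating such a routine, as in [4], divides the privacy budget among the balls, which our algorithm avoids.

Our second stage is built from exponential mechanisms [17]. Its multiscale structure is modeled on chaining, which Błasiok et al. [2] used for private query release. In Euclidean space we follow the usual pattern of projecting, clustering and lifting [7], and we locate points with shrinking balls as in [9].

### 2.2 KNN Radii and Large Clusters

Lemma 4.2 and inequality (2) below adapt the two charging arguments of Jiang and Zhou [13], whose paper does not consider privacy. Choosing separated balls in order of radius goes back to Mettu and Plaxton [18], and Jung, Kannan and Lutz [15] applied it to KNN radii. Huang, Jiang and Lou [11] observed, for uniform sampling, that good solutions with large clusters lie close to one another.

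## 3 Preliminaries

### 3.1 Problem Definition

**Standard $k$-Clustering.** The metric space $(V,d)$ is public and has $N\ge2$ points. The dataset $X$ is a multiset of points of $V$. A *solution* is a nonempty set $C\subseteq V$ of at most $k$ centers. For $q\in\{1,2\}$, its cost is $f(C)=\sum_{x\in X}d(x,C)^q$, and $\mathrm{OPT}=\min_Cf(C)$. We say that $X$ *has clusters of size $m$* if some optimal clustering assigns at least $m$ points to each of its centers.

**Clustering with Privacy.** Two datasets are neighbors if one is obtained by adding a point to the other. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$$
for all neighbors $X,X'$ and all events $O$. It is $\varepsilon$-DP if $\delta=0$. Throughout, $0<\varepsilon\le1$, the failure probability is $\beta\in(0,1/2]$, and
$$z=\varepsilon^{-1}\ln(N/\beta).$$

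### 3.2 Notations

We write $a\lesssim b$ if $a\le Ab$ for an absolute constant $A$. Let $B(v,r)$ be the closed ball of radius $r$ around $v$. For an integer $K\ge1$, the KNN radius $r_K(v)$ is the smallest $r$ such that $B(v,r)$ contains at least $K$ data points. Define
$$f^+(C)=f(C)+K\sum_{u\in C}r_K(u)^q .$$
If $|X|<K$, then $f^+=\infty$. We may therefore assume $|X|\ge K$ when bounding costs.

## 4 Main Results

We first construct a private set of *anchors* whose local spacing follows the KNN radius. Clustering the anchors gives a constant ratio. We then edit the anchor set into a nearly optimal solution.

### 4.1 Analysis of Private KNN Anchors

**Theorem 4.1 (Restatement of Theorem 1.1).** *Let $K\ge256z$, and let $\mathcal A$ be an $\alpha$-approximation algorithm for the non-private weighted problem. There is a polynomial-time $\varepsilon$-DP algorithm that calls $\mathcal A$ once and, with probability at least $1-\beta$, returns $\hat C$ with $f(\hat C)\lesssim\alpha\min_Cf^+(C)$. If $X$ has clusters of size $2K$, this gives $f(\hat C)\lesssim\alpha\,\mathrm{OPT}$.*

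The algorithm scans a public family $\mathcal B$ of at most $N^2$ candidates $(v,r)$ with the following *covering property*. For all $u,u'\in V$ and $\varrho=d(u,u')$, some candidate has $r\le4\varrho$ and $B(u,\varrho)\subseteq B(v,r)$. The family of all pairs $(u,d(u,u'))$ qualifies. Appendix C uses a sparser one.

> **Algorithm 1: Anchors$(X,K)$**
> 1. Form $X'$ by keeping each point of $X$ independently with probability $\pi=1-e^{-\varepsilon/4}$. Set $S=\emptyset$.
> 2. Scan $(v,r)\in\mathcal B$ in a fixed order of nondecreasing $r$. If $d(v,S)>2r$, accept it with probability $\min\{1,2^{|X'\cap B(v,r)|-\pi K/4}\}$. On acceptance, add $v$ to $S$ and set $r_v=r$.
> 3. For $v\in V$, let $s(v)$ be its nearest anchor, with ties broken by a fixed rule. Let $h(v)=d(v,s(v))+r_{s(v)}$.
> 4. Let $n_s=|\{x\in X:s(x)=s\}|$. Return $S$, the radii $r_s$, and the weights $w_s=\max\{0,n_s+\mathrm{Lap}(4/\varepsilon)\}$.

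Here $d(v,\emptyset)=\infty$. If $S$ is empty after step 2, all our algorithms return a fixed solution.

We begin by charging KNN radii to the cost of a clustering.

**Lemma 4.2.** *Every solution $C$ satisfies $\sum_{x\in X}r_K(x)^q\le2^qf^+(C)$. If $X$ can be assigned to $C$ at total cost $G$ with at least $2K$ points per center, then $f^+(C)\le2G$.*

*Proof.* Fix $u\in C$. Fewer than $K$ data points have $d(x,u)<r_K(u)$. Since $r_K(x)\le d(x,u)+r_K(u)$, these points satisfy $r_K(x)\le2r_K(u)$, and all others satisfy $r_K(x)\le2d(x,u)$. Apply this to the points whose nearest center is $u$ and sum over $u$. This gives the first claim.

For the second claim, at least $K$ of the points assigned to $u$ are at distance at least $r_K(u)$ from it. Hence $K\sum_ur_K(u)^q\le G$. Also $f(C)\le G$. ∎

**Lemma 4.3.** *Algorithm 1 is $(\varepsilon/2)$-DP. If $K\ge256z$, then with probability at least $1-\beta/2$:*

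- *(a) each ball $B(s,r_s)$ contains at least $K/16$ data points, and all of them have $s(x)=s$;*
- *(b) $h(v)\le24\,r_K(v)$ for all $v\in V$;*
- *(c) $|w_s-n_s|\le8z\le n_s/2$ for all $s\in S$.*

*Proof.* Distinct anchors satisfy $d(s,s')>2\max\{r_s,r_{s'}\}$. So the accepted balls are disjoint, and every point of $B(s,r_s)$ has $s$ as its unique nearest anchor.

*Privacy.* Fix a transcript $\omega$ of step 2. Adding a point to $X'$ increases no rejection probability. By disjointness, it increases at most one acceptance probability in $\omega$, by a factor of at most $2$. A new point $x$ enters $X'$ with probability $\pi$, so
$$(1-\pi)\Pr[\omega\mid X]\le\Pr[\omega\mid X+x]\le(1+\pi)\Pr[\omega\mid X].$$
Thus steps 1–2 are $(\varepsilon/4)$-DP. Step 4 is the Laplace mechanism with budget $\varepsilon/4$.

*Accuracy.* Call a candidate *heavy* if its ball contains at least $K$ data points, and *light* if it contains fewer than $K/16$. By a Chernoff bound, a heavy ball contains fewer than $\pi K/4$ sampled points with probability at most $e^{-9\pi K/32}$. A light ball $B$ is accepted with probability at most
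$$\mathbb E\,2^{|X'\cap B|-\pi K/4}\le e^{\pi K/16}\,2^{-\pi K/4}\le e^{-\pi K/10}.$$
Since $\pi\ge\varepsilon/5$, these events have total probability at most $N^2(\beta/N)^5\le\beta/4$. Some Laplace variable exceeds $8z$ in absolute value with probability at most $N(\beta/N)^2\le\beta/4$. Assume that none of these events occurs. Then (a) and (c) hold.

For (b), the covering property gives a heavy candidate of radius $r\le4r_K(v)$ whose ball contains $v$. This candidate is either accepted or blocked by an earlier anchor. In both cases, some anchor $s'$ has $r_{s'}\le r$ and $d(v,s')\le3r$. Hence $d(v,s(v))\le3r$. If $s(v)\ne s'$, then $2r_{s(v)}<d(s(v),s')\le6r$. In either case $h(v)\le6r\le24r_K(v)$. ∎

Define
$$M(x,C)=d(x,C)+d(x,S),\qquad W(C)=\sum_{x\in X}M(x,C)^q,\qquad H=\sum_{x\in X}h(x)^q.$$
Note that $d(s(x),C)\le M(x,C)$. On the event of Lemma 4.3, the two lemmas show that every solution $C$ satisfies
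$$H\lesssim f^+(C),\qquad K\sum_{u\in C}h(u)^q\lesssim f^+(C),\tag{1}$$
$$\frac K{16}\sum_{s\in S}d(s,C)^q\le\sum_{s\in S}n_sd(s,C)^q\le W(C)\le2f(C)+2H.\tag{2}$$

*Proof of Theorem 4.1.* Run $\mathcal A$ on the anchors with weights $w_s$. This is post-processing, so the algorithm is private. We have $d(x,\hat C)\le h(x)+d(s(x),\hat C)$ and $n_s/2\le w_s\le2n_s$. For any solution $C$, (1) and (2) then give
$$f(\hat C)\lesssim H+\sum_sw_sd(s,\hat C)^q\le H+\alpha\sum_sw_sd(s,C)^q\lesssim\alpha f^+(C).$$
The last claim follows from Lemma 4.2. ∎

### 4.2 A Multiscale Variant

Inequalities (1) and (2) say that a good solution differs from $S$ by few long edits, although it may need many short ones. We choose the edits from long to short, with noise proportional to the $q$-th power of their length. Fix $0<\gamma\le1/128$, and set
$$\tau=\log_2(4/\gamma)\ \text{ if }q=1,\qquad\tau=1/\gamma\ \text{ if }q=2.$$

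**Theorem 4.4 (Restatement of Theorem 1.2).** *Let $K\ge8\tau z/\gamma$. Algorithm 2 below is $\varepsilon$-DP. With probability at least $1-\beta$, its output satisfies, for every solution $C$,*
$$f(\hat C)+\gamma K\sum_{u\in\hat C}h(u)^q\le f(C)+O(\gamma)f^+(C).\tag{3}$$
*In particular, given $c$ above an absolute constant, we can choose $K$ and $\gamma$ so that on datasets with clusters of size $cz$ the ratio is $1+O(\log c/c)$ for $q=1$ and $1+O(1/\sqrt c)$ for $q=2$.*

**Edits.** An *edit* of a solution $C$ is a point $u$ of the symmetric difference $C\triangle S$. Its *length* is $d(u,S)+d(u,C)$, where exactly one of the two terms is positive. For $j\in\mathbb Z$, let $E_j(C)$ be the set of edits with length in $(2^j,2^{j+1}]$. Call level $j$ *active* if this interval contains a distance of $V$. At most $N^2$ levels are active, and $E_j(C)$ is empty at all other levels.

Applying to $S$ only the edits longer than $2^j$ gives
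$$C_j=\{u\in C:d(u,S)>2^j\}\cup\{s\in S:d(s,C)\le2^j\}.$$
This set is determined by $(E_i(C))_{i\ge j}$. Every point of $C_j$ is within $2^j$ of $C$. Conversely, if $u\in C$ has $d(u,S)\le2^j$, then $s(u)\in C_j$. Hence
$$|d(v,C_j)-d(v,C)|\le2^j\quad\text{for all }v\in V.\tag{4}$$

**A Surrogate Cost.** We split the cost of a point into the cost of its anchor and a residual. We stop updating the residual once the remaining edits are too short to matter to that point.

If $x\in S$, let $g(x,C)=0$. Otherwise, let $j(x,C)$ be the largest integer $j$ with $2^j\le\gamma M(x,C_j)$. It exists because $M(x,C_j)$ is bounded and at least $d(x,S)>0$. Define
$$g(x,C)=d(x,C_j)^q-d(s(x),C_j)^q\quad\text{at }j=j(x,C).$$
The defining inequality holds at $j(x,C)$ and fails at $j(x,C)+1$. Combining these two facts with (4) gives
$$\gamma M(x,C)/4<2^{j(x,C)}\le2\gamma M(x,C).\tag{5}$$
The surrogate cost is
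$$F(C)=\sum_{s\in S}w_sd(s,C)^q+\sum_{x\in X}g(x,C)+P(C),\qquad P(C)=\gamma K\sum_{u\in C}h(u)^q.$$
Finally, set
$$\Lambda=3\ln(N/\beta),\qquad T_j=1000\,\tau\,2^{jq}/\varepsilon,\qquad F_j(C)=F(C)+2\Lambda\sum_{i<j}T_i|E_i(C)|.$$

> **Algorithm 2: Refine$(X,k,K,\gamma)$**
> 1. Run Algorithm 1. Let $\mathcal D$ be the family of all solutions.
> 2. For each active level $j$, from largest to smallest:
>    - For each $E\in\{E_j(C):C\in\mathcal D\}$, let $\sigma(E)=\min\{F_j(C):C\in\mathcal D,\ E_j(C)=E\}$.
>    - Draw one such $E$ with probability proportional to $\exp(-\Lambda|E|-\sigma(E)/T_j)$.
>    - Replace $\mathcal D$ by $\{C\in\mathcal D:E_j(C)=E\}$.
> 3. Return the unique remaining solution $\hat C$.

There may be many levels. The next lemma shows that the privacy loss of each point is nevertheless summable over them.

**Lemma 4.5.** *Algorithm 2 is $\varepsilon$-DP.*

*Proof.* Fix any output of Algorithm 1. It suffices to show that step 2 is $(\varepsilon/2)$-DP. Adding a point $x$ adds $g(x,\cdot)$ to every $F_j$, so we may assume $x\notin S$.

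Fix an output $C$. It determines every draw. Just before the draw at level $j$, the family is
$$\mathcal D_j=\{C':E_i(C')=E_i(C)\text{ for all }i>j\}.$$
Let $o_j$ be the maximum minus the minimum of $g(x,\cdot)$ on $\mathcal D_j$. Adding $x$ shifts all scores at level $j$ by amounts in one interval of length $o_j$. The probability of the draw therefore changes by a factor between $e^{-o_j/T_j}$ and $e^{o_j/T_j}$. It remains to prove $\sum_jo_j/T_j\le\varepsilon/2$.

Write $M=M(x,C)$ and $\rho=2^j$. Every $C'\in\mathcal D_j$ has $C'_i=C_i$ for all $i>j$. Thus, if either of $j(x,C)$ and $j(x,C')$ exceeds $j$, the two are equal. We distinguish two cases.

**Case 1: $j<j(x,C)$.** Then $g(x,\cdot)$ is constant on $\mathcal D_j$, and $o_j=0$.

**Case 2: $j\ge j(x,C)$.** By (5), $\rho>\gamma M/4$. Take $C'\in\mathcal D_j$ and let $j'=j(x,C')$, so $j'\le j$. Since $C'_{j+1}=C_{j+1}$, three applications of (4) give
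$$|d(v,C'_{j'})-d(v,C)|\le\rho+2\rho+2\rho=5\rho\quad\text{for all }v.$$
Now $g(x,C')=a^q-b^q$, where $a=d(x,C'_{j'})$ and $b=d(s(x),C'_{j'})$. As $C'$ varies, each of $a$ and $b$ stays in an interval of length $10\rho$. Both are at most $M+5\rho$, and $|a-b|\le d(x,S)\le M$. Hence
$$o_j\le q(M+5\rho)^{q-1}\min\{20\rho,2M\}.$$

We sum this bound over the powers of two $\rho>\gamma M/4$.

- If $q=1$, then $o_j/\rho\le20\min\{1,M/\rho\}$. The sum is at most $20(\tau+3)\le40\tau$.
- If $q=2$, then $o_j/\rho^2\le60M/\rho$. The sum is at most $480/\gamma=480\tau$.

In both cases $\sum_jo_j/T_j\le\varepsilon/2$. ∎

**Lemma 4.6.** *Given any output of Algorithm 1 with $S\neq\emptyset$, with probability at least $1-\beta/2$ every solution $C$ satisfies*
$$F(\hat C)\le F(C)+6000\,\tau z\Big(\sum_{u\in C}d(u,S)^q+\sum_{s\in S}d(s,C)^q\Big).$$

*Proof.* Consider the draw at level $j$, and let $\mu=\min_{C\in\mathcal D}F_{j+1}(C)$. For some available set $E^*$, we have $\mu=\sigma(E^*)+2\Lambda T_j|E^*|$. Call $E$ *bad* if $\sigma(E)>\mu$. The set $E^*$ is not bad. Comparing weights with $E^*$ shows that a bad $E$ is drawn with probability at most $e^{-\Lambda|E|-\Lambda|E^*|}$.

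If $E^*=\emptyset$, these probabilities sum to at most $(1+e^{-\Lambda})^N-1\le2Ne^{-\Lambda}$. Otherwise they sum to at most $e^{-\Lambda}(1+e^{-\Lambda})^N\le2e^{-\Lambda}$. Over all active levels, a bad draw has probability at most $2N^3e^{-\Lambda}=2\beta^3\le\beta/2$.

If no draw is bad, the minimum of $F_j$ after level $j$ is at most the minimum of $F_{j+1}$ before it. At inactive levels $F_j=F_{j+1}$. By induction,
$$F(\hat C)\le F(C)+2\Lambda\sum_jT_j|E_j(C)|=F(C)+6000\,\tau z\sum_j2^{jq}|E_j(C)|.$$
Every edit in $E_j(C)$ is longer than $2^j$, which gives the claim. ∎

*Proof of Theorem 4.4.* Privacy is Lemma 4.5. Assume the events of Lemmas 4.3 and 4.6. For any solution $C$, (4) and (5) give
$$\big|g(x,C)-d(x,C)^q+d(s(x),C)^q\big|\le16\gamma M(x,C)^q.$$
Sum this over $x\in X$, and use $|w_s-n_s|\le8z\le\gamma K$ together with (2). We obtain
$$|F(C)-P(C)-f(C)|\le32\gamma W(C)\le64\gamma(f(C)+H).\tag{6}$$

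By (1) and (2), the bracket in Lemma 4.6 is $O(f^+(C)/K)$. Since $\tau z\le\gamma K$, that lemma gives $F(\hat C)\le F(C)+O(\gamma)f^+(C)$. Apply (6) to both $C$ and $\hat C$, and bound $H$ and $P(C)$ by (1):
$$f(\hat C)+P(\hat C)\le f(C)+O(\gamma)f^+(C)+64\gamma f(\hat C).$$
As $64\gamma\le1/2$, this implies $f(\hat C)\lesssim f^+(C)$. Substituting into the last term proves (3).

For the final claim, take $K=\lfloor cz/2\rfloor\ge cz/3$. Choose $\gamma=24\log_2(c)/c$ if $q=1$, and $\gamma=5/\sqrt c$ if $q=2$. For large $c$ we have $\gamma\le1/128$ and $K\ge8\tau z/\gamma$. Lemma 4.2 gives $f^+(C^*)\le2\,\mathrm{OPT}$ for the optimal solution $C^*$ with large clusters. ∎

### 4.3 Optimality and Runtime Analysis

**Theorem 4.7 (Restatement of Theorem 1.3).** *Let $k,m\ge1$, $N\ge2k+22$, and $t=\lfloor\varepsilon^{-1}\ln(N/8)\rfloor$. There is a metric space on $N$ points with the following property. Every $\varepsilon$-DP algorithm has an input with clusters of size $m$ on which, with probability at least $1/2$:*

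- *if $m<t$, then $f(\hat C)>0=\mathrm{OPT}$;*
- *if $m\ge t$, then $f(\hat C)\ge\big(1+\tfrac13(t/m)^{1/q}\big)\mathrm{OPT}>0$.*

The proof is deferred to Appendix B. For constant $\beta$ we have $t=\Theta(z)$. So the threshold on cluster size and the $k$-Means rate are optimal up to constants. A factor $\log c$ remains in the $k$-Median rate.

Algorithm 2 runs in time $N^{O(k)}\mathrm{poly}(|X|)$. Polynomial time is not to be expected for ratios close to $1$. Duplicating every point makes all clusters large without changing any ratio, so the hardness of approximating the non-private problem persists.

## 5 Conclusion

The additive error of private clustering comes from clusters too small to be located privately. Once every optimal cluster exceeds that size by a constant factor, KNN radii give a local scale for the noise, and the optimal cost pays for it. The required cluster size does not grow with the number of clusters.

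## References

[1] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

[2] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

[3] E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Differentially-private clustering of easy instances. ICML 2021.

[4] E. Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896.

[5] M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML 2024.

[6] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.

[7] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.

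[8] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[9] M. Haghifam, T. Steinke, J. Ullman. Private geometric median. NeurIPS 2024.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[11] L. Huang, S. H.-C. Jiang, J. Lou. The power of uniform sampling for $k$-median. ICML 2023.

[12] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

[13] T. Jiang, Y. Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130.

[14] M. Jones, H. L. Nguyen, T. Nguyen. Differentially private clustering via maximum coverage. AAAI 2021.

[15] C. Jung, S. Kannan, N. Lutz. Service in your neighborhood: fairness in center location. FORC 2020.

[16] J. Kulkarni. Early discoveries of Algorithmist I: promise of provable algorithm synthesis at scale. arXiv:2603.22363.

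[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[18] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[19] K. Nissim, U. Stemmer, S. Vadhan. Locating a small cluster privately. PODS 2016.

[20] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.

[21] M. Shechner, O. Sheffet, U. Stemmer. Private $k$-means clustering with stability assumptions. AISTATS 2020.

# Appendix

## A Future Work

1. **The $k$-Median rate.** Is the factor $\log c$ necessary?
2. **Efficient algorithms.** Can the $O(\alpha)$ in Theorem 4.1 be improved to $(1+\gamma)\alpha$ with a threshold independent of $k$?
3. **Euclidean space.** What is the optimal dependence on $\gamma$ and on the grid size in Theorem C.1?

## B Deferred Proof of Theorem 4.7

We use a packing argument [10]. Let $L=\lfloor(N-k-1)/2\rfloor\ge N/4$ and $R=\max\{1,(m/t)^{1/q}\}$. Join each of $v_1,\dots,v_L$ to two points $b_1,b_2$ by edges of length $1$. Attach a leaf $v_i'$ to each $v_i$ by an edge of length $R$, and take the shortest-path metric. Place the remaining points, of which there are at least $k-1$, at a sufficiently large common distance from all other points.

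Every dataset below contains $m$ copies of each of $k-1$ fixed remote points. A solution that omits one of these points, or has no center in the graph, exceeds the claimed cost. So we need only consider solutions made of these remote points and one center in the graph. Let $C^{(i)}$ be the one whose graph center is $v_i$.

**Case 1: $m<t$.** Let $X_0$ contain only the remote points. Let $X_i$ add $m$ copies of $v_i$. Then $C^{(i)}$ is the only solution of cost zero on $X_i$.

**Case 2: $m\ge t$.** Let $X_0$ also contain $m$ copies of each of $b_1$ and $b_2$. Let $X_i$ add $t$ copies of $v_i'$. On $X_i$:

- The center $v_i$ costs $2m+tR^q=3m$.
- A center $b_1$, $b_2$, or $v_j$ with $j\ne i$ costs at least $2m+t(R+1)^q\ge3m+m/R$.
- A leaf costs at least $2m(R+1)^q\ge4m$.

Thus every solution other than $C^{(i)}$ has ratio at least $1+1/(3R)$.

In both cases, $X_i$ has clusters of size $m$ and differs from $X_0$ in at most $t$ points. For some $i$, the algorithm returns $C^{(i)}$ on $X_0$ with probability at most $1/L$. By group privacy, it returns $C^{(i)}$ on $X_i$ with probability at most $e^{\varepsilon t}/L\le1/2$. ∎

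## C Extension to Euclidean Space

Now $X$ consists of at most $n$ points of the grid $\{-U,\dots,U\}^D$, where $n\ge k$ and $U$ are public. Centers may be anywhere in $\mathbb R^D$. The notation $\tilde O$ hides powers of $\log(nDU/(\beta\gamma\delta))$.

**Theorem C.1.** *For $\gamma,\delta\in(0,1/2)$, there are $(\varepsilon,\delta)$-DP algorithms with the following guarantees, each holding with probability at least $1-\beta$.*

- *(a) For some $m=\tilde O\big((\gamma^{-q}\sqrt D+\gamma^{-q-2})/\varepsilon\big)$, the cost is at most $(1+\gamma)\mathrm{OPT}$ whenever $X$ has clusters of size $m$.*
- *(b) For some $m=\tilde O(\sqrt D/\varepsilon)$, the cost is $O(\alpha)\,\mathrm{OPT}$ whenever $X$ has clusters of size $m$. This algorithm calls an $\alpha$-approximation once and runs in time polynomial in the input length and $1/\beta$.*

The factor $\sqrt D$ is needed already for $k=1$. There, a constant ratio yields a point within $O(\operatorname{diam}X)$ of the mean of $X$. For $\varepsilon=1$ and $\delta$ a small multiple of $1/n$, that task requires $\tilde\Omega(\sqrt D)$ points [20].

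We use three known results.

- **Johnson–Lindenstrauss.** A suitably scaled Gaussian map to dimension $O(\gamma^{-2}\log(n/\beta))$ preserves all distances among $O(n)$ fixed points within a factor $1+\gamma$, with probability at least $1-\beta$.
- **Kirszbraun.** A $1$-Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^D$ has a $1$-Lipschitz extension to $\mathbb R^p$.
- **Private convex minimization** [1]. Suppose each of at most $n$ data points defines a convex $G$-Lipschitz loss on a public ball of radius $R$ in $\mathbb R^D$. A polynomial-time $(\varepsilon',\delta')$-DP algorithm minimizes the total loss over the ball up to $GR\sqrt D\,\mathrm{polylog}(n/(\beta'\delta'))/\varepsilon'$, with probability at least $1-\beta'$.

The last statement follows from the expectation bound of [1] by repetition and private selection. Padding with zero losses adapts it to our notion of neighbors.

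*Proof of Theorem C.1(a).* We assume $\gamma\le1/128$ and prove ratio $1+O(\gamma)$ with failure probability $O(\beta)$. Rescaling $\gamma$ and $\beta$ then gives the claim.

Let $R_0=U\sqrt D$ and $J=\lceil\log_4(4R_0)\rceil$. Every call to the private minimizer uses
$$\varepsilon'=\frac{\varepsilon}{2J+2},\qquad\delta'=\frac{\delta}{2J+2},\qquad\beta'=\frac{\beta}{n(J+1)}.$$
Its error is then $\zeta GR$ with $\zeta=\tilde O(\sqrt D/\varepsilon)$. On the event of Lemma 4.3 there will be at most $n(J+1)$ calls, so we assume that all of them succeed.

**Step 1: Projection.** Fix an optimal solution $C^*$ with large clusters. Its centers lie in the convex hull of $X$. Draw a linear map $\Pi$ to dimension $p=O(\gamma^{-2}\log(n/\beta))$, independently of the data. With probability at least $1-\beta$, it stretches every distance in $X\cup C^*\cup\{0\}$ by a factor in $[1+\gamma,1+3\gamma]$.

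Let $\eta$ be the largest power of two that is at most $\gamma/(4n\sqrt p)$. Let $V=\eta\mathbb Z^p\cap[-2R_0,2R_0]^p$, and let $\varphi(x)$ be the point of $V$ nearest to $\Pi x$. Then $\ln|V|=\tilde O(\gamma^{-2})$, and the rounding error on $X\cup C^*$ is at most $\gamma/(4n)$.

Distinct data points are at distance at least $1$, so $\varphi$ contracts no distance in $X$. Also, the optimal assignment, carried over to $\varphi(X)$ and $\varphi(C^*)$, costs at most $(1+4\gamma)^q\mathrm{OPT}$. This is immediate if $\mathrm{OPT}=0$. Otherwise some cluster contains two distinct points, so $\mathrm{OPT}^{1/q}\ge1/2$, and the bound follows from Minkowski's inequality.

Run Algorithm 2 on $\varphi(X)$ with budget $\varepsilon/2$. Take $K$ to be the least integer that satisfies Theorem 4.4 for this budget and is at least $676\,\zeta\gamma^{-q}$. Let $m=2K$. Lemma 4.2 and (3) give
$$\sum_{x\in X}d(\varphi(x),\hat C)^q+\gamma K\sum_{u\in\hat C}h(u)^q\le(1+O(\gamma))\mathrm{OPT}.\tag{7}$$

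**Step 2: Lifting the anchors.** For an anchor $s$, let $Y_s=\{x\in X:\varphi(x)\in B(s,r_s)\}$. This multiset has diameter at most $2r_s$ and at least $K/16\ge4\zeta$ points.

Suppose a public ball of radius $R$ contains $Y_s$. Privately minimize $\sum_{x\in Y_s}\|x-\theta\|$ over this ball. For every $y\in Y_s$, the output $\theta$ satisfies
$$|Y_s|(\|\theta-y\|-2r_s)\le\sum_{x\in Y_s}\|x-\theta\|\le2r_s|Y_s|+\zeta R.$$
So $B(\theta,R/4+4r_s)$ contains $Y_s$.

Start from $B(0,R_0)$ and repeat this $J$ times. The final ball has center $a_s$ and radius at most $1/4+6r_s$. If $r_s<1/24$, replace $a_s$ by the nearest integer point, which then equals every $y\in Y_s$. In all cases,
$$\|a_s-y\|\le12r_s\quad\text{for all }y\in Y_s.\tag{8}$$

**Step 3: Lifting the centers.** For the analysis only, extend $\varphi^{-1}:\varphi(X)\to X$ to a $1$-Lipschitz map on $\mathbb R^p$. Let $\tilde u$ be the image of $u\in\hat C$. Then $\|x-\tilde u\|\le d(\varphi(x),u)$ for all $x\in X$. Taking $x\in Y_{s(u)}$ and using (8) shows that $\tilde u$ lies in the public ball with center $a=a_{s(u)}$ and radius $R=13h(u)$.

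Let $X_u$ be the data points whose image has $u$ as its nearest center in $\hat C$, with ties broken by a fixed rule. If $R=0$, output $\theta_u=a=\tilde u$. Otherwise, obtain $\theta_u$ by privately minimizing $\sum\|x-\theta\|^q$ over $B(a,R)$, where the sum runs over $x\in X_u$ with $\|x-a\|\le R/\gamma$.

These losses are $4(R/\gamma)^{q-1}$-Lipschitz on the ball. Their total at $\theta_u$ therefore exceeds their total at $\tilde u$ by at most
$$4\zeta\gamma^{1-q}R^q\le\gamma Kh(u)^q.$$
Every other $x\in X_u$ satisfies $\|x-\theta_u\|\le\frac{1+\gamma}{1-\gamma}\|x-\tilde u\|$. Summing over $u$ and applying (7) shows that $\{\theta_u:u\in\hat C\}$ costs at most $(1+O(\gamma))\mathrm{OPT}$.

**Privacy.** The map $\varphi$ does not depend on the data, so Step 1 is $(\varepsilon/2)$-DP. Given its output, a data point belongs to at most one $Y_s$ and one $X_u$. It therefore enters at most $J+1$ calls to the minimizer. The Lipschitz bounds hold on every input, so Steps 2 and 3 together are $(\varepsilon/2,\delta/2)$-DP. ∎

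*Proof of Theorem C.1(b).* Fix $\gamma=1/128$ and project as above, so $p=O(\log(n/\beta))$. Run Algorithm 1 on $\varphi(X)$, with a sufficiently large $K=\tilde O(\sqrt D/\varepsilon)$, and let $m=2K$.

The family $\mathcal B$ contains $(v,0)$ for every $v\in V$. For each power of two $r\in[\eta,4\operatorname{diam}V]$, it also contains $(v,r)$ for every $v\in V\cap g_r\mathbb Z^p$. Here $g_r$ is the largest power of two that is at most $\max\{\eta,r/(2\sqrt p)\}$.

To check the covering property for $\varrho>0$, choose $r\in[2\varrho,4\varrho)$ and round $u$ toward zero onto $g_r\mathbb Z^p$. This moves $u$ by at most $r/2$, so the resulting ball contains $B(u,\varrho)$.

Since $g_r\ge r/(4\sqrt p)$, a volume argument shows that each data point lies in $2^{O(p)}$ candidates of each radius. They can be listed in polynomial time. We scan only these candidates and skip the empty ones.

On any input, the full scan accepts an empty candidate with probability at most $|V|^22^{-\pi K/4}\le\delta/8$. Skipping thus changes the output distribution by at most $\delta/8$ in total variation, and the anchor stage is $(\varepsilon/2,\delta/2)$-DP. The accuracy proof of Lemma 4.3 is unaffected.

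Lift the anchors as in Step 2, which uses the remaining privacy budget. Then run the $\alpha$-approximation on the points $a_s$ with weights $w_s$. By (8) and non-contraction, every data point satisfies $\|x-a_{s(\varphi(x))}\|\le13h(\varphi(x))$. By (1) and Lemma 4.2, $\sum_xh(\varphi(x))^q\lesssim\mathrm{OPT}$. Since $n_s/2\le w_s\le2n_s$, the calculation in the proof of Theorem 4.1 gives cost $O(\alpha)\,\mathrm{OPT}$. ∎
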